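\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{asb}{B\!}
\numberwithin{equation}{section}
\allowdisplaybreaks
\def\R{\mathbb{R}}\def\D{\mathbb{D}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}
\def\th{\vartheta}\def\e{\epsilon}\def\d{\delta}\def\a{\alpha}\def\b{\beta}
\def\k{\kappa}\def\s{\sigma}\def\g{\gamma}\def\G{\Gamma}\def\p{\partial}\def\n{\nabla}
\def\df{\mathrm{d}}\def\x{\mathbf{x}}\def\y{\mathbf{y}}\def\I{\mathbf{1}}
\def\W{\mathcal{W}}\def\osc{\operatorname{osc}}
\def\wh{\widehat}\def\wt{\widetilde}
\def\toD{\stackrel{d}{\longrightarrow}}

\title{Sharp smoothness and the delta method\\ for expected functionals of jump diffusions}
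\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a nondegenerate jump diffusion $X^\th$ whose drift, diffusion coefficient and jump measure depend on an unknown parameter, and ask how regular a functional $h$ of the whole path must be for the delta method to apply to $H(\th)=\E[h(X^\th)]$. Although the path laws are typically mutually singular, taking the expectation multiplies H\"older smoothness by $\k_*=(2+\b)/\max(\b,2-\b)$, up to an arbitrarily small loss. Here $\b=2$ if there is a Brownian part, and $\b$ is the index of the small jumps otherwise. Under an identifiability condition this factor is optimal, and the delta method applies to all $\a$-H\"older functionals if and only if $\a>1/\k_*$. The threshold is $1/2$ for diffusions and $1/3$ for Cauchy-like noise. Below it, some functionals cannot be estimated at the parametric rate. We also obtain the delta method for monotone functionals without any continuity.
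\end{abstract}

\section{Introduction}

Let $\D$ be the space of c\`adl\`ag paths $[0,T]\to\R^d$ with the sup norm $\|\cdot\|$ and the $\s$-field generated by the coordinates. Let $X^\th$ be a $\D$-valued random element with law $P_\th$, where $\th$ ranges over an open set $\Theta\subset\R^p$. We wish to estimate
\[
H(\th)=\E[h(X^\th)],\qquad h:\D\to\R,
\]
at the true value $\th_0$. Suppose that an estimator $\wh\th_n$ satisfies
\begin{equation}\label{Z}
\g_n^{-1}(\wh\th_n-\th_0)\toD Z,\qquad \g_n\downarrow0 .
\end{equation}
The delta method gives the limit law of $H(\wh\th_n)$ if $H$ is differentiable. Since $H$ is rarely explicit, one has to decide this from $h$ and the model.

Shimizu \cite{s20} posed this problem and solved it for smooth functionals of integral type, by differentiating $\th\mapsto X^\th$ in $L^q$. He pointed out that this derivative is unavailable when the jump measure is essentially unknown (his Remark 4.2), left extreme-type functionals open (Remark 3.3), and warned that jumps might destroy the asymptotic normality of $H(\wh\th_n)$. The other classical method differentiates the likelihood and needs no regularity of $h$. It is not available either, because changing a volatility, or the scale or index of a stable noise, makes the laws singular.

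We determine the regularity of $h$ that is actually needed. Let $X^\th$ be an elliptic jump diffusion, in which case we put $\b=2$, or a pure-jump process with stable-like small jumps of index $\b\in(0,2)$. All its characteristics, including $\b$, may depend on $\th$. Put
\begin{equation}\label{kappa}
\k_*=\frac{2+\b}{\max(\b,\,2-\b)}\in(1,3].
\end{equation}
Our main result (Theorems \ref{thm:main} and \ref{thm:lower}) is that, for every $\a>0$,
\begin{equation}\label{main}
h\in C^\a(\D)\quad\Longrightarrow\quad H\in C^\s\ \text{ for all }\s<\k_*\a ,
\end{equation}
and that $\k_*\a$ is optimal in every model in which $\th$ affects the leading term of the symbol. In such a model, $H$ is differentiable at $\th_0$ for all $h\in C^\a(\D)$ if and only if
\[
\a>\frac{\max(\b,2-\b)}{2+\b}.
\]
So the warning in \cite{s20} is justified for $\b<2/3$, where more regularity is needed than for a diffusion. For $2/3<\b<2$ less is needed. Bounded Lipschitz functionals are always admissible. So is a large class of discontinuous monotone functionals, which contains those of extreme type (Theorem \ref{thm:mono}).

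The exponent has a statistical meaning. Seen at spatial resolution $\e$, a path consists of about $\e^{-\b}$ increments. These determine a scale to within $\e^{\b/2}$ and a drift to within $\e^{1-\b/2}$. The information can be erased by moving the path by $\e^{1+\b/2}$. Thus a change of size $\d$ in $\th$ can be hidden by a change of size $\d^{\k_*}$ in the path.

Sensitivities of irregular functionals have mostly been studied for particular forms of $h$. Malliavin calculus treats functions of finitely many values of the path; see Fourni\'e {\it et al.} \cite{f99} and, with jumps, Takeuchi \cite{t10}. For barriers and extrema of diffusions see Gobet and Kohatsu-Higa \cite{gk03} and Ishitani \cite{i26}. Pannier \cite{p26} finds a H\"older condition on functions of the terminal value of a Volterra process that gives differentiability in the initial curve. For general $h$ and singular laws, the closest result we know is that of Gross \cite{g67}: the Wiener integral of a bounded Lipschitz functional is differentiable in the variance. To our knowledge, \eqref{main} and the threshold are new even for $X^\th=\th W$.

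Our proof uses a generalized coupling. For continuous processes, the device of adding a strong restoring drift and removing it by Girsanov's theorem comes from Hairer {\it et al.} \cite{hms11} and Kulik and Scheutzow \cite{ks20}. The latter apply it to weak uniqueness and to sensitivities of smooth functionals in the initial condition. Shifting jump sizes goes back to Bismut \cite{b83}. Couplings in which two processes jump to a common point are studied by Luo and Wang \cite{lw19}, and quantile couplings of L\'evy measures by Gairing {\it et al.} \cite{ghk18}. We join these devices at the critical scale, and show that the resulting Girsanov density is a polynomial in the parameter up to a negligible error. Balancing a smooth approximation against its error is familiar from the study of densities; see Bally and Caramellino \cite{bc17}.

Section \ref{sec:gen} gives a general condition that implies \eqref{main}. Section \ref{sec:sde} verifies it for semimartingales with jumps. Section \ref{sec:mono} treats discontinuous functionals, and Section \ref{sec:low} proves optimality.

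We use the following notation.
\begin{itemize}
\item $A\lesssim B$ means $A\le CB$, and $A\asymp B$ means $A\lesssim B\lesssim A$. Constants $c,C>0$ may change from line to line. For a process, $\|Y\|_{L^q}=(\E\|Y\|^q)^{1/q}$.
\item For variables or processes depending on a small $\d$, $Y\prec g$ means that, for all $q\ge2$ and $\iota>0$, $\|Y\|_{L^q}\le\d^{-\iota}g$ when $\d\le\d_0(q,\iota)$, uniformly in $\th$ and $u$. By H\"older's inequality such bounds can be multiplied. We use the same symbol for deterministic quantities.
\item For $\a>0$ and $l=\lceil\a\rceil-1$, $C^\a(\D)$ is the space of measurable $h$ with bounded Fr\'echet derivatives $h^{(0)},\dots,h^{(l)}$, the last being H\"older of order $\a-l$. Its norm is $\|h\|_\a$. We define $C^\s$ on subsets of $\R^p$ in the same way.
\item $\osc_rh(\x)=\sup_{\|\y\|\le r}|h(\x+\y)-h(\x)|$ and $h^r(\x)=\sup_{\|\y\|\le r}h(\x+\y)$. These are universally measurable if $h$ is measurable.
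\item $\chi$ is a smooth radial function with values in $[0,1]$, equal to $1$ for $|y|\le1$ and to $0$ for $|y|\ge2$. We put $\chi_\e(y)=\chi(y/\e)$.
\end{itemize}

\section{A fundamental condition for smoothness}\label{sec:gen}

The following condition replaces the $L^q$-differentiability used in \cite{s20}. Let $\k>1$, and let $\Theta_1$ be an open ball with closure in $\Theta$.

\medskip\noindent{\bf A($\k$).} For $\th\in\Theta_1$ and small $\d>0$, some probability space carries $X\sim P_\th$ and, for each $|u|\le\d$, a $\D$-valued $D^u$ and a variable $L^u\ge0$ with $\E L^u=1$, such that the following hold for every $K>0$, uniformly in $\th$ and $u$.
\begin{itemize}
\item[(i)] $\sup_{|f|\le1}|\E[f(X^{\th+u})]-\E[L^uf(X+D^u)]|=O(\d^K)$.
\item[(ii)] $D^u\prec\d^\k$ and $L^u\prec1$.
\item[(iii)] There are polynomials $\wh D^u,\wh L^u$ in $u$, with random coefficients and with degrees bounded in terms of $K$, such that $D^u-\wh D^u\prec\d^K$ and $L^u-\wh L^u\prec\d^K$.
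\end{itemize}

Let $1<\k'<\k$, $r=\d^{\k'}$ and $\iota>0$. By (ii) and Markov's inequality,
\begin{equation}\label{bad}
\E\big[L^u\I_{\{\|D^u\|>r\text{ or }L^u>\d^{-\iota}\}}\big]=O(\d^K)\quad\text{for every }K.
\end{equation}
Hence (i) gives, uniformly in measurable $0\le f\le1$,
\begin{equation}\label{harnack}
\E[f(X^{\th+u})]\le\d^{-\iota}\E[f^r(X^\th)]+O(\d^K),\qquad|u|\le\d .
\end{equation}

\begin{thm}\label{thm:gen}
Assume A($\k$), and let $\a>0$. Suppose that either
\begin{itemize}
\item[(a)] $h\in C^\a(\D)$, or
\item[(b)] $h$ is bounded and measurable, and $\sup_{\th\in\Theta_1}\E[\osc_rh(X^\th)]\lesssim r^\a$ for small $r$.
\end{itemize}
Then $H\in C^\s$ on each closed ball in $\Theta_1$, for every $0<\s<\k\a$. In case (a) its norm is at most $C\|h\|_\a$.
\end{thm}

\begin{proof}
We may assume that $\s$ is not an integer. We use Campanato's characterization of H\"older spaces \cite{c64}: if $|H|\le C$, and for all $\th\in\Theta_1$ and small $\d$ there is a polynomial $\Pi$ of bounded degree with
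\begin{equation}\label{camp}
\sup_{|u|\le\d}|H(\th+u)-\Pi(u)|\le C\d^\s,
\end{equation}
then $H\in C^\s$ on smaller balls, with norm bounded by a multiple of $C$.

(a) Let $\|h\|_\a\le1$, take $K$ large, and put
\[
\Pi(u)=\E\Big[\wh L^u\sum_{j<\a}\frac1{j!}\,h^{(j)}(X)[\wh D^u,\dots,\wh D^u]\Big].
\]
The integrand is measurable, since derivatives are limits of difference quotients. It is a polynomial in $u$ of bounded degree, and hence so is $\Pi$. By (i) and Taylor's formula,
\[
|H(\th+u)-\Pi(u)|\lesssim\d^K+\E|L^u-\wh L^u|
+\E\big[|\wh L^u|\big(\|D^u-\wh D^u\|^{\a\wedge1}+\|\wh D^u\|^\a\big)\big].
\]
This is $O(\d^\s)$ by (ii) and (iii).

(b) Put $\Pi(u)=\E[\wh L^uh(X)]$. By (i), (iii) and \eqref{bad},
\[
|H(\th+u)-\Pi(u)|\lesssim\d^{K-1}+\d^{-\iota}\E[\osc_rh(X)]\lesssim\d^{K-1}+\d^{\k'\a-\iota}.
\]
Take $\k'$ close to $\k$, $\iota$ small and $K$ large.
\end{proof}

\begin{remark}\label{rem:weight}
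Let $1/\k<\a\le1$. In both cases $\Pi(u)=\E[\wh L^uh(X)]$, and $\Pi$ is within $o(\d)$ of $H(\th)+u^\top\n H(\th)$ for $|u|\le\d$. Since its degree is bounded,
\[
\n H(\th)=\lim_{\d\to0}\E\big[h(X)\,\n_u\wh L^u|_{u=0}\big].
\]
The weights do not depend on $h$, and no derivative of $h$ appears.
\end{remark}

\section{Expected functionals of semimartingales}\label{sec:sde}

\subsection{The model}

Let $E$ be $\R^d\setminus\{0\}$, the empty set or, if $d=1$, one of the half-lines $(0,\infty)$ and $(-\infty,0)$. Write $\xi=(x,\th)$ and $\xi_t=(X_{t-},\th)$. We consider $X=X^\th$ with $X_0=x_0$ and
\begin{equation}\label{sde}
\df X_t=a(t,\xi_t)\,\df t+b(t,\xi_t)\,\df W_t+\int_E\chi(y)y\,\wt N(\df t,\df y)+\int_E(1-\chi(y))y\,N(\df t,\df y).
\end{equation}
Here $W$ is a $d$-dimensional Wiener process, $N$ is the jump measure of $X$, its compensator is $k(t,\xi_t,y)\,\df y\,\df t$, and $\wt N$ is the compensated measure. All coefficients are Borel. Fix $p_0\ge0$ and put $\varpi(y)=1+|\log|y||+|y|^{p_0}$. The bounds below are uniform in $(t,\xi)$.

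\begin{asb}\label{B1}
The functions $a$ and $b$ are smooth in $\xi$, and are bounded together with each of their $\xi$-derivatives.
\end{asb}

\begin{asb}\label{B2}
The density $k$ is positive and smooth in $(\xi,y)$ for $y\in E$. For some $c>0$ and all multi-indices with $|i|+|j|\ge1$,
\[
|\p_\xi^i\p_y^j\log k|\le C_{ij}\,\varpi(y)(1\wedge|y|)^{-|j|},\qquad\int_{|y|>1}e^{c\varpi(y)}k\,\df y\lesssim1 .
\]
\end{asb}

\begin{asb}\label{B3}
For $y\in E$ with $|y|\le1$, one of the following holds.
\begin{itemize}
\item[(S)] $E\neq\emptyset$ and $k\asymp|y|^{-d-\b_J(\th)}$, where $\b_J$ is Lipschitz with values in a compact subset of $(0,2)$.
\item[(F)] $k\lesssim|y|^{c-d}$ for some $c>0$. This includes $E=\emptyset$.
\end{itemize}
\end{asb}

\begin{asb}\label{B4}
Either $b$ has a bounded inverse, and we put $\b(\th)=2$; or $b=0$ and (S) holds, and we put $\b(\th)=\b_J(\th)$.
\end{asb}

\begin{asb}\label{B5}
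For each $\th$, the martingale problem for \eqref{sde} is well posed from every starting time and point.
\end{asb}

By B\ref{B2}, the bounds in B\ref{B3} extend to any bounded range of $y$. From now on $\k_*$ denotes \eqref{kappa} with $\b=\b(\th_0)$.

\begin{example}\label{ex:levy}
Consider
\[
\df X_t=a_0(t,\xi_t)\,\df t+b(t,\xi_t)\,\df W_t+b_1(t,\xi_t)\,\df J^\th_t,
\]
where $a_0,b,b_1,b_1^{-1}$ are as in B\ref{B1}, $b_1>0$ if $d=1$, and $J^\th$ is a L\'evy process with triplet $(0,0,\nu_\th(z)\df z)$ relative to $\chi(z)z$. Then $k=\nu_\th(b_1^{-1}y)/|\det b_1|$, and B\ref{B5} holds because the coefficients are Lipschitz. Locally in $\th$, B\ref{B2} and (S) hold for isotropic stable, normal inverse Gaussian and CGMY noise with $0<Y<2$. Likewise B\ref{B2} and (F) hold for compound Poisson noise with Gaussian, exponential or double exponential jumps. The intensity and the index may be unknown.
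\end{example}

\subsection{Transport of the jumps}

Fix a base point $\th$, write $\b=\b(\th)$, and fix $0<\eta<\frac12\inf_\Theta(1\wedge\b)$. For small $\e>0$ put
\begin{equation}\label{scales}
\mu=\tfrac12\max(\b,2-\b),\qquad\ell=\e^{1\wedge\b},\qquad\d=\e^{\mu+2\eta},\qquad r=\e^{1+\b/2+\eta}.
\end{equation}
Then $\ell\d=r\e^\eta$ and $r\le\d$. The relation $\prec$ means the same for $\e$ as for $\d$. Let
\[
\W=\{w=(z,u)\in\R^d\times\R^p:\ |z|\le r,\ |u|\le\d\},\qquad\bar w=(z/\e,u).
\]
On $\W$ we have $|w|\le2\d$ and $|\bar w|\le2\e^{\b/2+\eta}$.

We shall match the jumps made from the state $\xi$ with those made from $\xi+w$. The variables $(t,\xi)$ are suppressed where possible, and all bounds are uniform in them.

\begin{lemma}\label{lem:S}
Assume B\ref{B2} and (S). For small $|w|$ and $y\in E$ with $|y|<e^{-2}$, there is a smooth map $S(y;w)$ that preserves rays and satisfies $S(y;0)=y$, $|y|^{1+C|w|}\le|S|\le|y|^{1-C|w|}$, and
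\begin{equation}\label{S}
k(\xi+w,S)\det\n_yS=k(\xi,y),\qquad|\p_w^i\p_y^jS|\lesssim|y|^{1-|j|-C|w|}\varpi(y)^{C_{ij}}.
\end{equation}
\end{lemma}

\begin{proof}
Write $y=e^{-s}\omega$ with $|\omega|=1$, and put
\[
g(\xi,\omega,s)=e^{-ds}k(\xi,e^{-s}\omega),\qquad G(\xi,\omega,s)=\log\int_0^sg(\xi,\omega,v)\,\df v .
\]
Let $s\ge1$. Since $g\asymp e^{\b_Js}$, we have $\p_sG\asymp1$. By B\ref{B2}, every derivative of $\log g$ is $O(1+s)$. Hence $|\n_\xi G|\lesssim s$, and every derivative of $G$ is bounded by a power of $s$.

For $s\ge2$ and small $|w|$, the equation $G(\xi+w,\omega,s')=G(\xi,\omega,s)$ therefore has a unique solution $s'$, and $|s'-s|\le C|w|s$. By implicit differentiation, every derivative of $s'$ in $(w,\omega,s)$ is bounded by a power of $s$. Put $S=e^{-s'}\omega$. The stated bounds follow. Differentiating $e^G$ gives $g(\xi+w,\omega,s')\p_ss'=g(\xi,\omega,s)$. This is the identity in \eqref{S}, because $\det\n_yS=e^{-d(s'-s)}\p_ss'$.
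\end{proof}

In case (F) put $S(y;w)=y$. For $w=(z,u)\in\W$ define
\[
\Psi(y;w)=\chi_\e(y)S(y;w)+(1-\chi_\e(y))(y-z),\qquad
\rho(y;w)=\frac{k(\xi+w,\Psi)\det\n_y\Psi}{k(\xi,y)} .
\]
Thus jumps smaller than $\e$ are transported by $S$, while a jump larger than $2\e$ cancels the discrepancy $z$. By \eqref{S},
\begin{equation}\label{Psi}
|\p_{\bar w}^i\p_y^j(\Psi-y)|\prec\e^{1-|j|}\qquad\text{for }|y|\ge\e/8 .
\end{equation}
Since $\Psi(y;0)=y$, we get $\Psi-y=o(\e)$ and $\n_y\Psi-I=o(1)$ in that region. For $|y|\le\e$ we have $\Psi=S$. So $\Psi$ is a proper local diffeomorphism of each component of $E$ into itself, and hence a covering map. Distant points have exactly one preimage, so $\Psi$ is a diffeomorphism. Consequently $\rho>0$, and
\begin{equation}\label{push}
\Psi\ \text{ maps the measure }\ \rho(y;w)k(\xi,y)\,\df y\ \text{ to }\ k(\xi+w,y)\,\df y .
\end{equation}

Let $\lambda=\e^{-2}$ and $v(w)=\lambda b(\xi+w)^{-1}z$ if $\b=2$, and let $\lambda=0$ and $v=0$ otherwise. Put
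\begin{gather*}
\wh a(w)=a(\xi+w)-\int_E\big[\chi(\Psi)\Psi\rho-\chi_\e S\big]k(\xi,y)\,\df y,\\
\mathsf A(w)=\wh a(w)-\wh a(0),\qquad\mathsf B(w)=b(\xi+w)-b(\xi),\qquad\mathsf C(y;w)=\chi_\e(y)(S-y).
\end{gather*}
The functions $\mathsf A,\mathsf B,\mathsf C,v$ and $\rho-1$ vanish at $w=0$. Write $|f|_m=\max_{1\le|i|\le m}\sup_\W|\p_w^if|$, and write $|f|'_m$ for the same quantity with derivatives in $\bar w$.

\begin{lemma}\label{lem:coef}
Assume B\ref{B1} -- B\ref{B4}. For all $m\ge1$ and $q\ge2$,
\begin{gather}
|\mathsf A|_m\prec\ell\e^{-\b},\qquad|\mathsf B|_m\prec\I_{\{\b=2\}},\qquad\int_E|\mathsf C|_m^q\,k\,\df y\prec\e^{q-\b},\label{ABC}\\
|v|'_m\prec\e^{-\b/2},\qquad\int_E(|\rho|'_m)^q\,k\,\df y\prec\e^{-\b}.\label{vrho}
\end{gather}
\end{lemma}

\begin{proof}
The bounds on $\mathsf B$ and $v$ follow from B\ref{B1} and B\ref{B4}. In case (F), $\mathsf C=0$. In case (S), \eqref{S} bounds the integral for $\mathsf C$ by a multiple of
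\[
\int_{|y|\le2\e}|y|^{q-Cq\d-d-\b_J}\varpi^C\,\df y\prec\e^{q-\b_J}\le\e^{q-\b}.
\]

For $\rho$ we distinguish three regions. If $\e\le|y|\le2\e$, then by \eqref{Psi} and B\ref{B2} all $\bar w$-derivatives of $\log\rho$ are $\prec1$. So $\log\rho=o(1)$ and $|\rho|'_m\prec1$, and this region has mass $O(\e^{-\b})$. If $|y|>2\e$, then $\rho=k(\xi+w,y-z)/k(\xi,y)$, and all $\bar w$-derivatives of $\log\rho$ are $O(\varpi)$. Hence
\begin{equation}\label{rho}
|\rho|'_m\lesssim\varpi^m\exp(C\e^{\b/2}\varpi).
\end{equation}
The right side is $\prec1$ for $2\e<|y|\le1$, a region of mass $O(\e^{-\b})$. By B\ref{B2}, the region $|y|>1$ contributes $O(1)$ for small $\e$. Finally let $|y|<\e$. In case (S), $\rho=1$. In case (F), $\rho=k(\xi+w,y)/k(\xi,y)$ satisfies \eqref{rho}, and the contribution is $O(1)$.

For $\mathsf A$, write $\chi=\chi_{\e/4}+(\chi-\chi_{\e/4})$ and use \eqref{push}. Since $\chi_{\e/4}(\Psi)=0$ for $|y|\ge\e$,
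\begin{align*}
\wh a(w)=a(\xi+w)&-\int_E(\chi-\chi_{\e/4})(y)\,y\,k(\xi+w,y)\,\df y\\
&+\int_{|y|\le2\e}\big[\chi_\e(y)-\I_{\{|y|<\e\}}\chi_{\e/4}(S)\rho\big]S\,k(\xi,y)\,\df y .
\end{align*}
Here $\rho$ occurs only where it equals $1$ or $k(\xi+w,y)/k(\xi,y)$. For $|y|<\e/8$, the last integrand is $0$ in case (S) and $y[k(\xi,y)-k(\xi+w,y)]$ in case (F). This part contributes $O(1)$ to each derivative. For $\e/8\le|y|\le2$, the $w$-derivatives of both integrands are $\prec|y|^{1-d-\b}$, by B\ref{B2}, B\ref{B3} and \eqref{S}. Hence $|\mathsf A|_m\prec1\vee\e^{1-\b}=\ell\e^{-\b}$.
\end{proof}

\subsection{Damped difference processes}

Let $X$ solve \eqref{sde} at the base point $\th$. Besides the Burkholder--Davis--Gundy (BDG) inequality we use Novikov's inequality \cite{n75}: for predictable $f$ and $q\ge2$,
\begin{equation}\label{nov}
\E\Big\|\int_0^\cdot\!\!\int_Ef\,\df\wt N\Big\|^q\lesssim\E\Big(\int_0^T\!\!\int_E|f|^2k\,\df y\,\df t\Big)^{q/2}+\E\int_0^T\!\!\int_E|f|^qk\,\df y\,\df t .
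\end{equation}
Put $\Lambda_t=\lambda t+\sum_{s\le t}(1-\chi_\e(\Delta X_s))$. For a c\`adl\`ag process $F$ with $F_0=0$, let $\mathcal GF$ be the pathwise solution $Y$ of
\[
Y_t=F_t-\int_0^tY_{s-}\,\df\Lambda_s .
\]
The operator $\mathcal G$ is linear and preserves adaptedness. The next lemma shows that it gains a factor $\ell$.

\begin{lemma}\label{lem:damp}
Let $F=\int f_1\,\df t+\int f_2\,\df W+\iint f_3\,\df\wt N$. Suppose that for some $m$ and some random variable $R\prec g$, the predictable integrands satisfy
\[
|f_1|\le R|\mathsf A|_m,\qquad|f_2|\le R|\mathsf B|_m,\qquad|f_3|\le R|\mathsf C|_m,
\]
where the coefficients are evaluated at $(t,\xi_t)$. Then $\mathcal GF\prec\ell g$.
\end{lemma}

\begin{proof}
Put $\phi(s,t)=e^{-\lambda(t-s)}\prod_{s<s'\le t}\chi_\e(\Delta X_{s'})\in[0,1]$. Then $\int_{(s,t]}\phi(s',t)\,\df\Lambda_{s'}=1-\phi(s,t)$. Solving the linear equation for $F-\mathcal GF$ gives
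\[
(\mathcal GF)_t=\phi(0,t)F_t+\int_{(0,t]}(F_t-F_{s-})\phi(s,t)\,\df\Lambda_s .
\]
This is a convex combination of increments of $F$. With $t_\e=\e^{\b-\iota}$ and $\iota>0$ small, it follows that
\begin{equation}\label{window}
\|\mathcal GF\|\le\sup_{|t-s|\le t_\e}|F_t-F_s|+2\|F\|\sup_{t\ge t_\e}\phi(t-t_\e,t).
\end{equation}

Cover $[0,T]$ by $O(\e^{-2})$ consecutive intervals of length $t_\e/2$. By \eqref{ABC}, BDG and \eqref{nov}, the $L^q$-norm of the oscillation of $F$ on one of them is
\[
\prec g\big[t_\e\ell\e^{-\b}+t_\e^{1/2}\I_{\{\b=2\}}+(t_\e\e^{2-\b})^{1/2}+(t_\e\e^{q-\b})^{1/q}\big]\lesssim g\ell\e^{-\iota}.
\]
So the first term in \eqref{window} has $L^q$-norm $\prec g\ell\e^{-\iota-2/q}$, and $F\prec g\e^{-3}$.

If $\b=2$, then $\phi(t-t_\e,t)\le\exp(-\e^{-\iota})$. If $\b<2$, jumps larger than $2\e$ have intensity at least $c\e^{-\b}$. Outside an event of probability $O(\e^{-2}\exp(-c\e^{-\iota}))$, each of our intervals lying in $[0,T]$ contains such a jump, and then $\phi(t-t_\e,t)=0$ for all $t\ge t_\e$. In both cases the second term in \eqref{window} is $\prec g\e^K$ for every $K$. Since $\iota$ and $1/q$ can be arbitrarily small, the lemma follows.
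\end{proof}

\begin{thm}\label{thm:A}
Assume B\ref{B1} -- B\ref{B5}. For every $1<\k<\k_*$, condition A($\k$) holds on a ball around $\th_0$.
\end{thm}

\begin{proof}
Since $\k_*=(1+\b/2)/\mu$ at $\th_0$, we can choose $\eta$ and the ball so small that $r\le\d^\k$ in \eqref{scales}. For a predictable $\W$-valued process $w$ put
\begin{align*}
F[w]&=\int_0^\cdot\mathsf A(w_t)\,\df t+\int_0^\cdot\mathsf B(w_t)\,\df W_t+\int_0^\cdot\!\!\int_E\mathsf C(y;w_t)\,\wt N(\df t,\df y),\\
M[w]&=\int_0^\cdot v(w_t)^\top\df W_t+\int_0^\cdot\!\!\int_E(\rho(y;w_t)-1)\,\wt N(\df t,\df y),
\end{align*}
with coefficients evaluated at $(t,\xi_t)$.

{\it Step 1: construction and (ii).} Let $\pi$ be the projection of $\R^d$ onto the closed ball of radius $r$. For $|u|\le\d$, let $D=D^u$ solve
\begin{equation}\label{D}
D=F[w]-\int_0^\cdot D_{t-}\,\df\Lambda_t,\qquad w_t=(\pi D_{t-},u).
\end{equation}
For fixed $\e$, the coefficients are globally Lipschitz in $D$ by \eqref{ABC}, and the jumps of $\Lambda$ have bounded size and intensity. So the usual Picard iteration in $L^2$ gives a unique solution. We have $D=\mathcal GF[w]$ and $|w|\le2\d$. Lemma \ref{lem:damp} gives $D\prec\ell\d=r\e^\eta$. By Markov's inequality, for every $K$,
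\begin{equation}\label{exit}
\P(\|D\|>r)=O(\e^K),\qquad D-\pi D\prec\e^K .
\end{equation}

Let $M=M[w]$ and $\mathcal IY=\int_0^\cdot Y_{t-}\,\df M_t$. By \eqref{vrho}, \eqref{nov}, BDG and $|\bar w|\le2\e^{\b/2+\eta}$, for each $q\ge2$ and small $\e$,
\begin{equation}\label{I}
\|\mathcal IY\|_{L^q}\le\e^{\eta/2}\|Y\|_{L^q}.
\end{equation}
The stochastic exponential of $M$ is therefore $L=\sum_{i\ge0}\mathcal I^i1$, and it is a martingale with $\|L\|_{L^q}\le2$. It is positive because $\rho>0$. With $L^u=L_T$, (ii) holds.

{\it Step 2: proof of (i).} Let $\Q=L_T\cdot\P$. By Girsanov's theorem \cite[Section III.3]{js03}, under $\Q$ the process $W-\int v\,\df t$ is a Wiener process and $N$ has compensator $\rho k\,\df y\,\df t$. Put $\tau=\inf\{t:|D_t|>r\}$ and $X'=X+D$. For $t\le\tau$ we have $\xi_t+w_t=(X'_{t-},\th+u)$. Adding \eqref{sde} and \eqref{D} gives, for such $t$,
\[
\df X'_t=\wh a(w_t)\,\df t+b(\xi_t+w_t)(\df W_t-v\,\df t)+\int_E\chi_\e S\,\df\wt N+\int_E(\Psi-\chi_\e S)\,\df N .
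\]
The jumps of $X'$ are $\Psi(\Delta X_t;w_t)$. By \eqref{push}, their $\Q$-compensator is $k(\xi_t+w_t,y)\,\df y\,\df t$. The $\Q$-drift of $X'$ for the truncation $\chi(y)y$ is
\[
\wh a(w_t)+\int_E\chi_\e S(\rho-1)k\,\df y+\int_E[\chi(\Psi)\Psi-\chi_\e S]\rho k\,\df y=a(\xi_t+w_t).
\]
Thus under $\Q$, $X'$ solves the martingale problem for $\th+u$ up to time $\tau$. Continue it after $\tau$ by the solution started at $(\tau,X'_\tau)$; see \cite[Sections 4.4--4.6]{ek86} for this concatenation. By B\ref{B5}, the resulting process has law $P_{\th+u}$. It equals $X'$ unless $\|D\|>r$, and
\[
\Q(\|D\|>r)\le2\,\P(\|D\|>r)^{1/2}.
\]
Now \eqref{exit} gives (i).

{\it Step 3: polynomial approximation of $D$.} Let $f^{[m]}$ be the Taylor polynomial of degree $m$ at $w=0$ of a coefficient $f$. For $w\in\W$ and arbitrary $w'$,
\begin{equation}\label{taylor}
|f(w)-f^{[m]}(w')|\lesssim|f|_{m+1}\big\{|w|^{m+1}+(1+|w'|)^m|w-w'|\big\}.
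\end{equation}
The same holds with $|f|'_{m+1},\bar w,\bar w'$ on the right. Define $F^{[m]}$ and $M^{[m]}$ by replacing each coefficient by its Taylor polynomial, and put
\[
D^{(0)}=0,\qquad w^{(j)}_t=(D^{(j)}_{t-},u),\qquad D^{(j+1)}=\mathcal GF^{[m]}[w^{(j)}].
\]
As $\mathcal G$ is linear and does not depend on $u$, $D^{(j)}$ is a polynomial in $u$ of degree at most $m^j$. We claim that
\[
D-D^{(j)}\prec\ell^j+\d^{m+1}.
\]
This is clear for $j=0$. If it holds for $j$, then $w^{(j)}\prec1$, and $w-w^{(j)}\prec\ell^j+\d^{m+1}$ by \eqref{exit}. By \eqref{taylor}, Lemma \ref{lem:damp} applies to $F[w]-F^{[m]}[w^{(j)}]$ with $g=\ell^j+\d^{m+1}$, and gives the claim for $j+1$. Given $K\ge2$, we can thus choose $j$ and $m$ so that $\wh D^u=D^{(j)}$ satisfies $D-\wh D^u\prec\e^K$.

{\it Step 4: polynomial approximation of $L$.} Put $\wh M=M^{[m']}[w^{(j)}]$. Since $\bar w^{(j)}\prec1$, the second form of \eqref{taylor}, together with \eqref{vrho}, \eqref{nov} and BDG, gives
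\[
M-\wh M\prec\e^{-\b/2}\big(\e^{(m'+1)\b/2}+\e^{K-1}\big)\lesssim\e^{K-2}
\]
for large $m'$. Let $\wh{\mathcal I}Y=\int_0^\cdot Y_{t-}\,\df\wh M_t$. The BDG and H\"older inequalities give
\[
\|(\mathcal I-\wh{\mathcal I})Y\|_{L^q}\lesssim\|Y\|_{L^{2q}}\|M-\wh M\|_{L^{2q}}.
\]
By induction and \eqref{I}, $\mathcal I^i1-\wh{\mathcal I}^i1\prec\e^{K-2}$ for each fixed $i$. Put $\wh L^u=\sum_{i\le2K/\eta}(\wh{\mathcal I}^i1)_T$. This is a polynomial in $u$ of bounded degree, and $L^u-\wh L^u\prec\e^{K-2}$ by \eqref{I}. Since $K$ is arbitrary, (iii) follows.
\end{proof}

\subsection{Asymptotic distributions}

\begin{thm}\label{thm:main}
Assume B\ref{B1} -- B\ref{B5}, and let $0<\s<\k_*\a$. There is a ball around $\th_0$ on which
\[
\|H\|_{C^\s}\lesssim\|h\|_\a\qquad\text{for all }h\in C^\a(\D).
\]
If $\a>1/\k_*$ and \eqref{Z} holds, then
\[
\sup_{\|h\|_\a\le1}\big|H(\wh\th_n)-H(\th_0)-\n H(\th_0)^\top(\wh\th_n-\th_0)\big|=o_p(\g_n),
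\]
and in particular
\begin{equation}\label{delta}
\g_n^{-1}\big(H(\wh\th_n)-H(\th_0)\big)\toD\n H(\th_0)^\top Z .
\end{equation}
\end{thm}

\begin{proof}
The first claim follows from Theorems \ref{thm:gen} and \ref{thm:A}. If $\k_*\a>1$, take $1<\s<\min(2,\k_*\a)$. When $\wh\th_n$ lies in the ball, the supremum is at most $C|\wh\th_n-\th_0|^\s=O_p(\g_n^\s)$.
\end{proof}

\begin{remark}
The functional may depend on $\th$, as in \cite{s20}. Suppose that $h(\cdot,\th_0+u)=h_0+u^\top\dot h+o(|u|)$ uniformly on $\D$, where $h_0\in C^\a(\D)$ with $\a>1/\k_*$, and $\dot h$ has components in $C^{\a'}(\D)$ for some $\a'>0$. Then $\E[\dot h(X^\th)]$ is continuous in $\th$, so \eqref{delta} holds with $\E[\dot h(X^{\th_0})]$ added to the gradient for $h_0$.
\end{remark}

\begin{remark}
Some nondegeneracy is necessary. Let $X^\th_t=\th t+J_t$ for a standard Poisson process $J$, and let $h(\x)=\min(1/2,|\x_T-\th_0T|)$. Then $h$ is Lipschitz, but $H(\th_0+u)=H(\th_0)+Te^{-T}|u|$ for small $u$. This agrees with $\k_*\to1$ as $\b\to0$.
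\end{remark}

\section{Discontinuous functionals}\label{sec:mono}

Condition (b) of Theorem \ref{thm:gen} asks that the path rarely come close to a discontinuity of $h$. For monotone functionals this follows from Theorem \ref{thm:A} itself.

\medskip\noindent{\bf M.} The functional $h$ is bounded and measurable. There are $c>0$ and $V\in C_b^\infty([0,T]\times\R^d;\R^d)$ with $V(0,x_0)=0$ such that, writing $V(\x)_t=V(t,\x_t)$,
\[
h(\x+sV(\x)+\y)\ge h(\x)\qquad\text{for all }\x\in\D,\ 0<s\le c,\ \|\y\|\le cs .
\]

\begin{example}
Condition M holds for every bounded measurable $h$ that is nondecreasing in the coordinatewise order and depends only on $(\x_t)_{t\ge t_0}$ for some $t_0>0$. Take $V=(1,\dots,1)$ for $t\ge t_0$.
\end{example}

\begin{example}
Let $h$ be bounded and measurable, and a nondecreasing function of the set $\{t:\x_t\in O_t\}$. This covers survival up to time $T$, absence of Parisian ruin, and digital payoffs on occupation times. Condition M holds if
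\[
x\in O_t,\quad0<s\le c,\quad|y|\le cs\quad\Longrightarrow\quad x+sV(t,x)+y\in O_t .
\]
If $d=1$ and $O_t=(\varphi(t),\infty)$ for any c\`adl\`ag $\varphi$ with $\varphi(0)<x_0$, take $V\ge0$ equal to $1$ outside a small neighbourhood of $(0,x_0)$. If $O_t$ is a fixed bounded Lipschitz domain containing $x_0$, glue the inward directions of the boundary charts by a partition of unity.
\end{example}

Let $\G_s(t,\cdot)$ be the flow of the vector field $V(t,\cdot)$, and put $(\G_s\x)_t=\G_s(t,\x_t)$.

\begin{lemma}\label{lem:flow}
Under B\ref{B1} -- B\ref{B5}, the processes $\G_sX^\th$ with parameter $(\th,s)\in\Theta\times(-1,1)$ satisfy B\ref{B1} -- B\ref{B5} with the same $x_0$, $E$ and $\b$.
\end{lemma}

\begin{proof}
The function $\G_s(t,x)-x$ and each of its derivatives are bounded, and $\G_s(0,x_0)=x_0$. Put $x'=\G_s(x)$ and $y'=\G_s(x+y)-\G_s(x)$. Then $|y'|\asymp|y|$, and $y'\in E$ if and only if $y\in E$. By It\^o's formula, the new coefficients at $x'$ are $b'=\n\G_s(x)b$ and
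\begin{gather*}
a'=\p_t\G_s+\n\G_s\,a+\tfrac12\sum_{i,j}(bb^\top)_{ij}\p_i\p_j\G_s+\int_E\big[\chi(y')y'-\chi(y)\n\G_s(x)y\big]k\,\df y,\\
k'(x',y')=k(x,y)\det\n\G_{-s}(x'+y').
\end{gather*}
The bracket and its derivatives in $(x,s)$ are $O(|y|^2)$ and vanish for large $|y|$. This gives B\ref{B1}.

Now regard $y=\G_{-s}(x'+y')-\G_{-s}(x')$ as a function of $(x',s,y')$. Its derivatives in $(x',s)$ alone are $O(1\wedge|y'|)$, and its other derivatives are $O(1)$. In the chain rule for $\log k'$, a factor $(1\wedge|y'|)^{-1}$ therefore survives at most once for each $y'$-derivative. As $\varpi(y')\asymp\varpi(y)$, B\ref{B2} follows. Conditions B\ref{B3} and B\ref{B4} are immediate. Condition B\ref{B5} follows by applying It\^o's formula to $\G_{-s}$.
\end{proof}

\begin{thm}\label{thm:mono}
Assume B\ref{B1} -- B\ref{B5} and M. For every $0<\s<\k_*$, $H\in C^\s$ near $\th_0$. In particular, \eqref{Z} implies \eqref{delta}.
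\end{thm}

\begin{proof}
We may assume $0\le h\le1$. Put $h_s=h\circ\G_s$. Since $\|\G_s\x-\x-sV(\x)\|\lesssim s^2$, condition M gives $h(\G_s\x+\y)\ge h(\x)$ for small $s>0$ and $\|\y\|\le cs/2$. The maps $\G_s$ form a group and are Lipschitz, uniformly for bounded $s$. Hence $h_s$ is nondecreasing in $s$, and there is $C_0$ such that, for $|s|\le1$ and small $r$,
\begin{equation}\label{sandwich}
h_{s-C_0r}(\x)\le h_s(\x+\y)\le h_{s+C_0r}(\x),\qquad\|\y\|\le r .
\end{equation}
Put $\bar H(s)=\E[h_s(X^\th)]$ and $g(r)=\bar H(r)-\bar H(-r)$. By \eqref{sandwich}, $\E[\osc_rh(X^\th)]\le g(C_0r)$. By Theorems \ref{thm:gen}(b) and \ref{thm:A}, it suffices to prove $g(r)\lesssim r^\a$ for every $\a<1$, uniformly for $\th$ near $\th_0$.

Fix $1<\k'<\k_*$ and let $r=\d^{\k'}$. By Lemma \ref{lem:flow} and Theorem \ref{thm:A}, \eqref{harnack} holds for the enlarged model. Apply it at the base point $(\th,s)$, where $|s|\le\d/2$, with $u=(0,-s)$ and $f=h_r-h_{-r}$. By \eqref{sandwich}, $f^r\le h_{C_1r}-h_{-C_1r}$ with $C_1=C_0+1$. Thus
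\[
g(r)\le\d^{-\iota}\big[\bar H(s+C_1r)-\bar H(s-C_1r)\big]+O(\d^K).
\]
Since $\bar H$ is monotone, the integral of the bracket over $|s|\le\d/2$ is at most $2C_1r\,g(\d)$ for small $\d$. Averaging over $s$ gives
\[
g(\d^{\k'})\lesssim\d^{\k'-1-\iota}g(\d)+\d^K .
\]
So a bound $g(r)\lesssim r^\a$ implies the same bound with exponent $1-(1-\a+\iota)/\k'$. Starting from $\a=0$, these exponents converge to $1-\iota/(\k'-1)$. As $\iota>0$ is arbitrary, the proof is complete.
\end{proof}

\section{Optimality of the exponent}\label{sec:low}

A lower bound needs an assumption on how $\th$ enters the model. Write $\b=\b(\th_0)$ and let
\[
\psi(t,x,\th,\zeta)=-\mathrm i\,a^\top\zeta+\tfrac12|b^\top\zeta|^2+\int_E\big(1-e^{\mathrm i\zeta^\top y}+\mathrm i\chi(y)\zeta^\top y\big)k\,\df y
\]
be the symbol of \eqref{sde}. We assume that $\th$ moves its leading term.

\begin{asb}\label{B6}
There are unit vectors $u_0\in\R^p$ and $\omega\in\R^d$, and a complex number $c_*\neq0$, such that
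\[
\e^{\b\vee1}\,\p_s\psi(t,x,\th_0+su_0,\omega/\e)\to c_*\qquad\text{as }(t,x,s,\e)\to(0,x_0,0,0+).
\]
\end{asb}

\begin{example}
Let the coefficients be independent of $t$. If $\b=2$, then B\ref{B6} holds as soon as $\n_\th(bb^\top)\neq0$ at $(x_0,\th_0)$. In Example \ref{ex:levy} with $b=0$ and standard isotropic stable noise of fixed index $\b$, we have $\psi=-\mathrm i\,a_0^\top\zeta+|b_1^\top\zeta|^\b$. Then B\ref{B6} holds if $\b\ge1$ and $\n_\th(b_1b_1^\top)\neq0$, or if $\b\le1$ and $\n_\th a_0\neq0$, at $(x_0,\th_0)$.
\end{example}

For a bounded functional $f$ and an integer $m\ge1$, put
\[
\Delta^m_\d f=\sum_{l=0}^m(-1)^l\binom ml\E[f(X^{\th_0+l\d u_0})].
\]

\begin{lemma}\label{lem:test}
Assume B\ref{B1} -- B\ref{B6} and fix $m$. For every small $\d$ there is a smooth measurable $f_\d:\D\to[0,1]$ such that
\[
\Delta^m_\d f_\d\ge\tfrac12,\qquad\sup_\x\|f_\d^{(l)}(\x)\|\le C_l\,\d^{-\k_*l}\quad(l\ge1).
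\]
\end{lemma}

\begin{proof}
We use a compensated empirical characteristic function of the increments, similar to the statistic of Todorov and Tauchen \cite{tt12}. Choose $r_0\in(0,T]$ such that the expression in B\ref{B6} is within $|c_*|/8$ of $c_*$ when $t,|x-x_0|,|s|,\e\le r_0$. We shall take $T_0\le r_0$ small, then $K$ large, and then $\e$ small. With $\mu=\frac12\max(\b,2-\b)$, put
\[
\d=K\e^\mu,\qquad n=\lceil\e^{-\b}\rceil,\qquad t_j=jT_0/n,\qquad\zeta=\omega/\e .
\]
Identifying $\mathbb C$ with $\R^2$, define
\begin{gather*}
\mathcal E_j^\th(\x)=\exp\Big(\mathrm i\zeta^\top(\x_{t_j}-\x_{t_{j-1}})+\int_{t_{j-1}}^{t_j}\psi(t,\x_t,\th,\zeta)\,\df t\Big),\\
U=n^{-1/2}\sum_{j=1}^n(\mathcal E_j^{\th_0}-1),\qquad f_\d=\chi(U).
\end{gather*}

{\it Derivatives.} Split the integral in $\psi$ at $|y|=\e$ and use B\ref{B1} -- B\ref{B4}. Since $\b(\cdot)$ is Lipschitz, for $|\th-\th_0|\le m\d$ and small $\e$ we get
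\[
0\le\operatorname{Re}\psi\le C\e^{-\b},\qquad|\n_x^l\psi|\lesssim\e^{-(\b\vee1)}|\log\e|^{C_l},
\]
where $C$ does not depend on $T_0$ or $K$. So $|\mathcal E_j^\th|\le e^{CT_0}$. As $\b>0$, every Fr\'echet derivative of the exponent in $\mathcal E_j^{\th_0}$ is $O(\e^{-1})$. Hence
\[
\|U^{(l)}\|\lesssim\sqrt n\,\e^{-l}\lesssim\e^{-(1+\b/2)l}\asymp\d^{-\k_*l}.
\]
The chain rule gives the bounds on $f_\d^{(l)}$.

{\it Behaviour under $P_{\th_0}$.} By It\^o's formula, the $\mathcal E_j^\th-1$ are martingale differences under $P_\th$. Therefore
\begin{equation}\label{var}
\E|\mathcal E_j^\th(X^\th)-1|^2\le e^{2CT_0}-1\le C'T_0 .
\end{equation}
In particular, $P_{\th_0}(|U|>1)\le C'T_0$.

{\it Behaviour under $P_\th$, where $\th=\th_0+l\d u_0$ and $1\le l\le m$.} We have $\mathcal E_j^{\th_0}=\mathcal E_j^\th e^{-I_j}$, where $I_j$ is the integral of $\psi(t,\x_t,\th,\zeta)-\psi(t,\x_t,\th_0,\zeta)$ over $[t_{j-1},t_j]$. Thus
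\begin{equation}\label{U}
\sqrt n\,U=\sum_j(\mathcal E_j^\th-1)+\sum_j(e^{-I_j}-1)+\sum_j(\mathcal E_j^\th-1)(e^{-I_j}-1).
\end{equation}
Put $I=c_*l\d\,\e^{-(\b\vee1)}T_0/n$. Since $\mu-(\b\vee1)=-\b/2$, we have $\sqrt n|I|\to|c_*|lKT_0$ as $\e\to0$. Consider the event on which
\[
\sup_{t\le T_0}|\x_t-x_0|\le r_0,\qquad\Big|\sum_j(\mathcal E_j^\th-1)\Big|\le\sqrt n,\qquad\sum_j|\mathcal E_j^\th-1|\le\frac n5 .
\]
The quantities $a$, $b$ and $\int(1\wedge|y|^2)k\,\df y$ are bounded. Together with \eqref{var}, this shows that the $P_\th$-probability of the event tends to $1$ as $T_0\to0$, uniformly in the other choices. On the event, $|I_j-I|\le|I|/8$, so $|e^{-I_j}-1+I|\le|I|/4$ for small $\e$. Then \eqref{U} gives
\[
|U|\ge-1+\tfrac34\sqrt n|I|-\tfrac14\sqrt n|I|\ge2,
\]
provided that $|c_*|KT_0\ge7$ and $\e$ is small.

So for small enough $T_0$, the expectation of $f_\d$ is at least $1-2^{-m-1}$ at $\th_0$, and at most $2^{-m-1}$ at $\th_0+l\d u_0$ for $1\le l\le m$. Hence $\Delta^m_\d f_\d\ge1/2$.
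\end{proof}

\begin{thm}\label{thm:lower}
Assume B\ref{B1} -- B\ref{B6}. Let $\a>0$ be a non-integer and $m>\k_*\a$ an integer. There are $h\in C^\a(\D)$ and a geometric sequence $\d_j\downarrow0$ such that
\begin{equation}\label{lower}
|\Delta^m_{\d_j}h|\ge\tfrac14\d_j^{\k_*\a}\qquad\text{for all }j .
\end{equation}
Consequently, no polynomial $\Pi$ satisfies $H(\th_0+u)=\Pi(u)+o(|u|^{\k_*\a})$.
\end{thm}

\begin{proof}
Let $\d_j=\d_1^j$ and $r_j=\d_j^{\k_*}$. Take $\d_1$ so small that Lemma \ref{lem:test} applies and $2^m\sum_{i>j}r_i^\a\le r_j^\a/4$. Put
\[
h=\sum_{j\ge1}\pm\,r_j^\a f_{\d_j}.
\]
With $l=\lfloor\a\rfloor$, the series may be differentiated $l$ times, and
\[
\|h^{(l)}(\x+\y)-h^{(l)}(\x)\|\lesssim\sum_jr_j^{\a-l}\min(1,\|\y\|/r_j)\lesssim\|\y\|^{\a-l}.
\]
So $h\in C^\a(\D)$ for any choice of signs. Choose them successively so that $\Delta^m_{\d_j}$ of the $j$-th partial sum has absolute value at least $r_j^\a/2$. The remaining terms change it by at most $r_j^\a/4$, which gives \eqref{lower}. A polynomial expansion as in the statement would give $\Delta^m_\d h=O(\d^m)+o(\d^{\k_*\a})$, contradicting \eqref{lower}.
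\end{proof}

For an integer $\a$, apply the theorem with slightly larger exponents. Thus $\k_*\a$ in Theorem \ref{thm:main} cannot be increased for any $\a>0$. We have not settled the endpoint $\s=\k_*\a$ of that theorem, but it is not needed for the statistical conclusion.

\begin{cor}
Assume B\ref{B1} -- B\ref{B6}.
\begin{itemize}
\item[(a)] $H$ is differentiable at $\th_0$ for every $h\in C^\a(\D)$ if and only if $\a>1/\k_*$.
\item[(b)] Let $\a<1/\k_*$, and let $Q_{n,\th}$ be the law of the data. Suppose that $Q_{n,\th_n}$ is contiguous to $Q_{n,\th_0}$ whenever $|\th_n-\th_0|\le\g_n$, as under local asymptotic normality with rate $\g_n$. Then there are $h\in C^\a(\D)$ and $c>0$ such that every sequence of estimators $\wh H_n$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{|\th-\th_0|\le\g_n}Q_{n,\th}\big(|\wh H_n-H(\th)|>c\g_n^{\k_*\a}\big)>0 .
\]
On the other hand, if $\wh\th_n-\th=O_p(\g_n)$ uniformly over these $\th$, then for every $h\in C^\a(\D)$ and $\s<\k_*\a$ we have $H(\wh\th_n)-H(\th)=O_p(\g_n^\s)$, uniformly as well.
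\end{itemize}
\end{cor}

\begin{proof}
(a) Sufficiency is Theorem \ref{thm:main}. For necessity, apply Theorem \ref{thm:lower} with exponent $1/\k_*\in(0,1)$. The resulting $h$ lies in $C^\a(\D)$ for all $\a\le1/\k_*$, and its $H$ is not differentiable at $\th_0$.

(b) Take $h$ from Theorem \ref{thm:lower} with $m=1$. Let $\d_j$ be the largest term not exceeding $\g_n$, and put $\th_n=\th_0+\d_ju_0$. Then $\d_j\asymp\g_n$, so $|H(\th_n)-H(\th_0)|>2c\g_n^{\k_*\a}$ for some $c>0$. Suppose that the lower limit is zero. Along a subsequence, $|\wh H_n-H(\th_0)|\le c\g_n^{\k_*\a}$ with $Q_{n,\th_0}$-probability tending to one. By contiguity, the same holds under $Q_{n,\th_n}$. But then $|\wh H_n-H(\th_n)|>c\g_n^{\k_*\a}$ with $Q_{n,\th_n}$-probability tending to one, a contradiction. The upper bound follows from Theorem \ref{thm:main}.
\end{proof}

\end{document}
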